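# DESIGNING PRIZE-COLLECTING NETWORKS BELOW THE THRESHOLD ROUNDING BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two deterministic polynomial-time methods are given for designing networks with penalties. The first rounds the natural cut LP for Prize-Collecting Steiner Forest within a factor of 2.53998. The integrality gap of this LP is therefore strictly below the threshold rounding bound $1/(1-e^{-1/2})=2.54149\ldots$. The second handles arbitrary edge-connectivity requirements with explicitly listed, non-increasing marginal penalties. It is a 2.2605-approximation when parallel copies of edges may be bought. When each edge is available only once, it meets the same cost bound while using each edge at most twice.

## REFERENCES CITED

1. M. Hajiaghayi, U.S. Patent 8,238,251 (2012). See also M. Hajiaghayi and A. Nasri, *Prize-collecting Steiner networks via iterative rounding*, LATIN 2010.
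2. D. Bienstock, M. Goemans, D. Simchi-Levi and D. Williamson, *A note on the prize collecting traveling salesman problem*, Math. Programming 59 (1993).
3. A. Agrawal, P. Klein and R. Ravi, *When trees collide*, SIAM J. Comput. 24 (1995).
4. M. Goemans and D. Williamson, *A general approximation technique for constrained forest problems*, SIAM J. Comput. 24 (1995).
5. M. Hajiaghayi and K. Jain, *The prize-collecting generalized Steiner tree problem via a new approach of primal-dual schema*, SODA 2006.
6. J. Könemann, N. Olver, K. Pashkovich, R. Ravi, C. Swamy and J. Vygen, *On the integrality gap of the prize-collecting Steiner forest LP*, arXiv:1706.06565.
7. A. Ahmadi, I. Gholami, M. Hajiaghayi, P. Jabbarzade and M. Mahdavi, *2-approximation for prize-collecting Steiner forest*, SODA 2024, arXiv:2309.05172.
8. K. Jain, *A factor 2 approximation algorithm for the generalized Steiner network problem*, Combinatorica 21 (2001).
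9. C. Nagarajan, Y. Sharma and D. Williamson, *Approximation algorithms for prize-collecting network design problems with general connectivity requirements*, WAOA 2008.
10. M. Hajiaghayi, R. Khandekar, G. Kortsarz and Z. Nutov, *Prize-collecting Steiner network problems*, ACM Trans. Algorithms 9 (2012).
11. L. Fleischer, K. Jain and D. Williamson, *Iterative rounding 2-approximation algorithms for minimum-cost vertex connectivity problems*, J. Comput. System Sci. 72 (2006).
12. C. Chekuri and N. Korula, *A graph reduction step preserving element-connectivity and applications*, arXiv:0902.2795.

## FIELD

This work concerns linear programming methods for network design in which a connection may be omitted at a price.

## BACKGROUND

An instance of Prize-Collecting Steiner Forest (PCSF) is an undirected graph $G=(V,E)$ with edge costs $c\ge0$ and a list of vertex pairs with penalties $\pi_i\ge0$. A forest is charged for its edges and for the pairs it leaves disconnected.

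Hajiaghayi [1] showed by iterative rounding that the natural LP for PCSF has integrality gap at most 3. Threshold rounding, due to Bienstock et al. [2], instead connects the pairs whose fractional connectivity reaches a threshold, using the moat-growing algorithm of [3, 4]. With Goemans's random choice of threshold it gives $1/(1-e^{-1/2})=2.54149\ldots$, usually quoted as 2.54 [5]. To our knowledge this has remained the best upper bound on the gap since 2006. Könemann et al. [6] proved a lower bound of $9/4$. Ahmadi et al. [7] obtained a 2-approximation by a recursion that is compared with the integer optimum, and so does not bound the gap.

In the Prize-Collecting Survivable Steiner Network problem (PCSSN) of [1], pair $i$ has a requirement $r_i$ and a list of marginal penalties $\pi_i(1)\ge\dots\ge\pi_i(r_i)\ge0$. If it receives $k$ edge-disjoint paths, it pays $\sum_{j>k}\pi_i(j)$. We allow edge $e$ to be bought up to $m_e\in\{1,2,\dots,\infty\}$ times.

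Jain [8] gave a 2-approximation for the problem without penalties, and [1] gives the factor 3 with them. The factor $2.54149\ldots$ was proved for linear penalties by Nagarajan, Sharma and Williamson [9], and for general monotone penalties by Hajiaghayi, Khandekar, Kortsarz and Nutov [10]. We know of no better factor for arbitrary requirements, even when all $m_e=\infty$.

## BRIEF SUMMARY

**The first method proves that the integrality gap for PCSF is at most 2.53998.** The numerical gain is small, but it shows that the threshold rounding bound is not the true gap. That bound charges $2c(x)/\theta$ at threshold $\theta$. We show that this charge cannot be tight at two thresholds whose ratio lies strictly between $2/3$ and $1$.

The reason is that a set with boundary capacity below 1 passes less than half a unit of flow, so a unit flow through such sets needs three of them in parallel. We exploit this with two coupled moat-growing processes, one of which also lengthens the edges of certain cuts. The analysis uses element connectivity [11, 12].

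**The second method finds a PCSSN network of total cost at most $2.2605\cdot\mathrm{OPT}$ that uses at most $\lceil 4m_e/3\rceil$ copies of each edge.** This is an ordinary approximation guarantee when all $m_e=\infty$, as in the relaxation written in [1]. For arbitrary requirements with finite bounds $m_e$ that must be obeyed exactly, we do not improve on [10].

Random scaling handles every path of a pair after the first. For the first path we adapt the recursion and single-edge-cut argument of [7]. Our recursion removes only the largest marginal penalty of a pair and shifts the others forward.

## DETAILED DESCRIPTION

A set $S$ *separates* a pair if it contains exactly one of its vertices, and $\delta(S)$ denotes the edges leaving $S$. Write $c(x)=\sum_ec_ex_e$. For a vector $y$ indexed by sets, write $y(e)=\sum_{S:e\in\delta(S)}y_S$ and $\bar y=\sum_Sy_S$.

### Method 100, for PCSF

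The relaxation is

$$\min\ c(x)+\sum_i\pi_iz_i\quad\text{s.t.}\quad x(\delta(S))+z_i\ge1\ \ (S\text{ separates }i),\qquad x,z\ge0.\tag{LP 1}$$

**Step 110.** Find an optimal solution $(x^*,z^*)$ and put $t=0.77865$. For every multiple $s$ of $10^{-6}$ in $[t,1]$, perform steps 120–140 with $x=x^*/s$. Write $d(S)=x(\delta(S))$. Two vertices are *$\theta$-connected* if every set separating them has $d(S)\ge\theta$.

**Step 120 (coarse forest).** Start with $B=\emptyset$ and $b=0$. The components of $(V,B)$ are called *coarse*. A coarse component $S$ *grows* if $d(S)\ge t$, and then $b_S$ rises at rate 1. An edge between two coarse components enters $B$ when $b(e)=c_e$.

**Step 130 (fine forest).** On the same clock, start with $A=\emptyset$ and $a=w=0$. The components of $(V,A)$ are called *fine*. A fine component $M$ is *active* if it separates a 1-connected pair, and then $a_M$ rises at rate 1. A coarse component is *hot* if it contains an active fine component. For each coarse component $S$, raise $w_S$ at rate

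$$\eta(S)=\begin{cases}1&\text{if $S$ is hot and }d(S)<t,\\ t&\text{if $S$ is hot and }t\le d(S)<1,\\ 0&\text{otherwise.}\end{cases}$$

An edge between two fine components enters $A$ when $a(e)-w(e)=c_e$. Edges are inserted one at a time, and insertions into $B$ have priority. The clock stops when no component grows or is active.

**Step 140.** Let $F_1$ be the union of the paths in $A$ between 1-connected pairs. Let $F_t$ be the union of the paths in $B$ between $t$-connected pairs.

**Step 150.** Of all forests obtained, return one with the least cost including penalties.

### Method 200, for PCSSN

Discard pairs with empty penalty lists, and set $\pi_i(j)=0$ for $j>r_i$. The function

$$p_i(\lambda)=\sum_j\pi_i(j)\min\{1,(j-\lambda)^+\}$$

is convex and piecewise linear on $\lambda\ge0$. At integers it equals the penalty of pair $i$. The relaxation is

$$\min\ c(x)+\sum_ip_i(\lambda_i)\quad\text{s.t.}\quad x(\delta(S))\ge\lambda_i\ \ (S\text{ separates }i),\quad 0\le x\le m,\quad\lambda\ge0.\tag{LP 2}$$

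**Step 210.** Find an optimal solution $(x,\lambda)$.

**Step 220.** Consider each $q\in[3/4,1]$ that equals 1 or $\lambda_i/j$ for some $i$ and $j\le r_i$. Run Jain's algorithm with requirements $\min\{r_i,\lfloor\lambda_i/q\rfloor\}$ and multiplicity bounds $\lceil4m_e/3\rceil$.

**Step 230.** Let $Q=\{i:\lambda_i<1\}$. If $Q\neq\emptyset$, delete the first entry of the penalty list of every $i\in Q$, so that $\pi_i'(j)=\pi_i(j+1)$. Apply method 200 to the resulting instance.

**Step 240.** Of the networks from steps 220 and 230, return the cheapest under the current penalties $\pi$.

## APPENDIX

### Proof of the Guarantees

**Theorem 1.** *Let $x\ge0$ and $2/3<t<1$. Steps 120–140 produce a forest $F_1$ joining all 1-connected pairs and a forest $F_t$ joining all $t$-connected pairs, with*

$$c(F_1)+t\,c(F_t)\le(4-2\varepsilon)\,c(x),$$

*where*

$$\varepsilon=\frac{\Lambda(3-2/t)}{4(1+t)+3\Lambda}>0,\qquad\Lambda=1-t+t\ln t.$$

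**Corollary 2.** *Method 100 returns in polynomial time a PCSF solution of cost at most $2.53998$ times the optimum of LP 1.*

*Proof.* For $t=0.77865$ we have $0.250193<\ln(1/t)<0.250194$ and $\varepsilon>0.00159$. Hence $(4-2\varepsilon)\ln(1/t)<0.99999$.

Draw $\theta$ uniformly from $[t^2,1]$. If $\theta\ge t$, take the forest $F_1$ for $s=\theta$. Otherwise take $F_t$ for $s=\theta/t$. In both cases round $s$ down to the grid of step 110, which raises $1/s$ by a factor below $1+2\cdot10^{-6}$.

The chosen forest joins every pair with $1-z_i^*\ge\theta$. So pair $i$ pays with probability at most $z_i^*/(1-t^2)$. Substituting $\theta=ts$ on $[t^2,t]$ and applying Theorem 1 bounds the expected edge cost by

$$\frac{1+2\cdot10^{-6}}{1-t^2}\int_t^1\frac{(4-2\varepsilon)c(x^*)}{s}\,ds\le\frac{c(x^*)}{1-t^2}.$$

Finally $1/(1-t^2)<2.53998$, and step 150 does at least as well as this average. There are constantly many runs, each with fewer than $2|V|$ insertions. ∎

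**Theorem 3.** *Let $\rho=1/(2(1-e^{-1/4}))<2.2605$. For PCSSN with explicitly listed non-increasing marginal penalties, method 200 runs in polynomial time. It returns a network with at most $\lceil4m_e/3\rceil$ copies of each edge $e$ and total cost at most $\rho\cdot\mathrm{OPT}$, where OPT is the optimum under the bounds $m_e$.*

We use three published results. In the last two, the nodes are divided into terminals and non-terminals. Paths are *element-disjoint* if they share no edge and no non-terminal.

**(R1)** [8] Suppose a fractional vector $x$ obeys given integer or infinite multiplicity bounds and meets all cut constraints for integer pairwise edge-connectivity requirements. Then Jain's polynomial-time algorithm finds an integer solution within these bounds of cost at most $2c(x)$.

**(R2)** [11] Let some terminal pairs be given. Suppose that for every set $Z$ of non-terminals, every cut of the graph minus $Z$ that separates a given pair has $x$-value at least $k-|Z|$. Then, for any costs $\omega\ge0$, some multiset of edges of cost at most $2\omega(x)$ gives each pair $k$ element-disjoint paths. This is the LP-relative theorem of [11], applied with sufficiently many parallel copies.

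**(R3)** [12] Any edge between two non-terminals can be either deleted or contracted so that the maximum number of element-disjoint paths is preserved for every terminal pair.

### Proof of Theorem 1

**Lemma 4.** *Every fine component lies in a coarse component, and the run terminates. At the end, $b(e)\le c_e$ with equality on $B$, and $a(e)-w(e)\le c_e$ with equality on $A$.*

*Proof.* Suppose the nesting has held so far, and let $e$ join two coarse components. Consider one end of $e$ at an earlier time, lying in the coarse component $S$. If $d(S)\ge t$, this end contributed to $b(e)$ at rate 1 and to $a(e)-w(e)$ at rate at most 1. If $d(S)<t$, it contributed to $a(e)-w(e)$ at rate at most 0, since an active fine component in $S$ forces $\eta(S)=1$. Thus $a(e)-w(e)\le b(e)$, and the priority rule keeps $e$ out of $A$.

A growing component has an outgoing edge, so coarse growth ends in finite time. After that, no coarse component separates a $t$-connected pair. An active fine component is then a proper subset of its coarse component. It has an outgoing edge inside that component, on which $a-w$ rises. Hence the run ends.

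Once both ends of $e$ lie in one coarse component, $b(e)$ and $w(e)$ stop changing. Once they lie in one fine component, so does $a(e)$. The last assertion now follows from the insertion rules. ∎

Define

$$\sigma_e=c_e-b(e),\qquad U=\sum_e\sigma_ex_e,\qquad g_t=c(x)-t\bar b,\qquad g_1=c(x)-\bar a+\bar w,\qquad g=g_1+g_t.$$

**Lemma 5.** *We have $c(F_1)+t\,c(F_t)\le4c(x)-2g$, and*

$$g_t=U+\sum_Sb_S(d(S)-t)\ge0,\qquad g_1\ge\sum_Sw_S(1-d(S))\ge0.\tag{1}$$

*Proof.* The first part of (1) follows from $c(x)=U+\sum b_Sd(S)$. The second follows from $c(x)\ge\sum a_Md(M)-\sum w_Sd(S)$, since active sets have $d(M)\ge1$.

For the costs we use the degree count of [4]. A set crossed by exactly one edge of $F_1$ separates a 1-connected pair, namely any pair whose path contains that edge. Fix a time and contract the fine components. Then $F_1$ becomes a forest with no inactive leaf. If there are $N$ active components and $k$ trees with an edge, the degrees of the active components sum to at most $2N-2k$.

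A coarse component $S$ with $\eta(S)>0$ has $d(S)<1$, so $F_1$ crosses it either at least twice or not at all. In the latter case $S$, being hot, contains one of the $k$ trees. These sets $S$ are disjoint, and $\eta\le1$. Therefore $\sum_{e\in F_1}(a(e)-w(e))$ rises at rate at most $2N-2\sum_S\eta(S)$. This gives

$$c(F_1)\le2(\bar a-\bar w)=2(c(x)-g_1).$$

A coarse component that does not grow separates no $t$-connected pair. The same degree count thus gives $t\,c(F_t)\le2t\bar b=2(c(x)-g_t)$. ∎

It remains to prove $g\ge\varepsilon c(x)$. For this we construct a graph that crosses every active fine component three times and is nearly a forest on the coarse components. It is used only in the analysis.

**The decomposition.** Fix $\beta\in[t,1)$. A *moment* is any state of the run, including a state between simultaneous insertions. Integrals $\int\cdots d\tau$ are over clock time.

A coarse component is *quiet* if it is not hot and has $d(S)\le\beta$. Otherwise it is *busy*. A union of inactive fine components is inactive, so a quiet component stays quiet until it is merged.

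Let $\mathcal Q$ be the family of sets that are quiet at some moment. It is laminar and contains the final coarse components. The *children* of $C\in\mathcal Q$ are its maximal proper subsets in $\mathcal Q$.

Form $G_C$ from $G$ by contracting each child, contracting $V\setminus C$ to a node $o_C$ (isolated if $C=V$), and deleting loops. The children and $o_C$ are the non-terminals of $G_C$, and each has $x$-degree at most $\beta$. The remaining vertices of $C$ are the terminals. Edges at $o_C$ are *exit edges*, and the others are *ordinary*.

No member of $\mathcal Q$ separates a 1-connected pair. Both vertices of such a pair are therefore terminals of the same $G_C$, and we say the pair *belongs to* $C$.

Call $C$ *open* at a moment if it has not yet been quiet. An open set is a union of current coarse components. Any other member of $\mathcal Q$ lies within one such component. A busy component is *owned* by the smallest member of $\mathcal Q$ containing it. The owner is open, since otherwise it would equal that component, which would be quiet. An open set $C$ is thus partitioned into

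- its open children,
- its children that are currently quiet components, and
- the busy components it owns.

Give each edge $e$ of $G_C$ the cost

$$\omega_C(e)=\sigma_e\,\mathbf 1[e\text{ is ordinary}]+2(1+t)\int\bigl|\{S\text{ owned by }C:\ e\in\delta(S)\}\bigr|\,d\tau.$$

Each edge of $G$ is ordinary in at most one $G_C$. Consequently

$$\sum_C\omega_C(x)\le U+2(1+t)O_\beta,\qquad\text{where }O_\beta=\int\sum_{S\text{ busy}}d(S)\,d\tau.\tag{2}$$

**Lemma 6.** *Each $G_C$ has a multiset of edges $J_C$ such that:*

1. *$J_C$ gives every pair belonging to $C$ three element-disjoint paths, and is inclusion-minimal with this property;*
2. *its edges between non-terminals form a forest;*
3. *$\omega_C(J_C)\le2\omega_C(x)/(1-\beta)$.*

*Proof.* Each such pair has a unit flow in $G_C$ under capacities $x$. Decompose it into paths. At most $\beta/2$ of the flow passes through any one non-terminal. After deleting a set $Z$ of at most two non-terminals, every cut separating the pair therefore has value at least

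$$1-|Z|\beta/2\ \ge\ (3-|Z|)(1-\beta),$$

where we used $\beta\ge2/3$. For $|Z|\ge3$ nothing is required. So (R2) applies to $x/(1-\beta)$ with $k=3$.

Apply (R3) to the resulting multigraph, discarding loops, until no two non-terminals are adjacent. Now undo the contractions. The contracted edges form a forest, and the paths lift through its trees and remain element-disjoint. Finally pass to a minimal sub-multiset. ∎

**The auxiliary graph.** Start with $L_C=\emptyset$ for all $C$, and scan the edges of $B$ in order of insertion. For an edge $e$, let $C$ be the smallest member of $\mathcal Q$ containing both ends. Add $e$ to $L_C$ if its ends are not yet connected by $J_C\cup L_C$ in $G_C-o_C$. Since $B$ contains a spanning tree of $C$, in the end $J_C\cup L_C$ connects $G_C-o_C$.

Let $H_0$ be the multigraph on $V\cup\{o_C:C\in\mathcal Q\}$ formed by all the $J_C$ and $L_C$. Edges keep their original ends, except that the outer end of an exit edge of $C$ becomes $o_C$. By induction on $\mathcal Q$, every $C$ is connected by ordinary edges of $H_0$ inside $C$.

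The three paths of Lemma 6 use different children. They therefore expand to three edge-disjoint paths of $H_0$ within $C\cup\{o_C\}$. No edge of these paths is a bridge. Let $H$ be $H_0$ with all bridges deleted.

At a given moment, form $H'$ from $H$ as follows. Contract each coarse component $S$ together with the nodes $o_C$ of the non-open sets $C\subseteq S$, and delete loops. The nodes of $H'$ are the coarse components and the $o_C$ of open sets. Put

$$D=\sum_C\ \sum_{S\text{ owned by }C}|J_C\cap\delta(S)|.$$

**Lemma 7.** *No node of $H'$ has degree one, and $\sum_v(\deg_{H'}v-2)\le2D$, where the sum is over non-isolated nodes.*

*Proof.* The first assertion holds because $H$ has no bridge. For the second, it suffices to make $H'$ a forest by deleting at most $D$ edges. We do this with the bridges of $H_0$ restored. Only open sets contribute edges.

For open $C$, let $K_C$ be the graph formed by $J_C\cup L_C$ on $o_C$ and the parts of the partition of $C$ listed above, without loops. Keep the following edges of $K_C$.

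(a) Keep the ordinary edges of $J_C$ that meet no busy node. By Lemma 6 they form a forest on the child nodes. Each tree of this forest, possibly a single node, has at most one exit edge.

(b) For each tree with an exit edge, keep one edge of $J_C$ from the tree to a busy node. Such an edge exists. Otherwise the exit edge would be the only edge of $J_C$ leaving a set of non-terminals, contrary to minimality.

(c) Keep the edges of $L_C$.

The edges in (a) and (b) form a forest. An edge $e$ in (c) enters $B$ after the present moment, since earlier edges of $B$ are loops. When $e$ was scanned, all nodes of $G_C$ within any one current busy node were already connected by $J_C\cup L_C$ in $G_C-o_C$. So $e$ closes no cycle in $K_C$ with ordinary edges of $J_C$ and earlier edges of $L_C$. Hence all kept edges form a forest.

The exit edges at child nodes are exactly as many as the edges in (b). The number of edges not kept therefore equals the number of edges of $J_C$ in $K_C$ that meet a busy node. Summed over $C$, this is at most $D$.

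Suppose the kept edges of all the $K_C$ together contain a cycle. Choose a maximal $C$ that contributes an edge to it. Edges contributed by disjoint open sets share no node, so the cycle uses only edges of $C$ and its descendants. Contract each open child of $C$ together with the nodes $o_{C'}$ of that child and its descendants. This leaves a nonempty closed trail of kept edges in $K_C$, a contradiction. ∎

**Lemma 8.** *For every $\beta\in[t,1)$,*

$$3\bar a\le2\bar b+2\bar w+\frac{2U+4(1+t)O_\beta}{1-\beta}.$$

*Proof.* For a coarse component $S$, let $\nu(S)=\mathbf 1[d(S)\ge t]+\eta(S)$ be the rate of $b_S+w_S$. Then $0\le\nu(S)\le1+t$, and $\nu(S)\ge1$ if $S$ is hot.

For each $M$ with $a_M>0$, choose a 1-connected pair that it separates. Charge $a_M$ to one edge leaving $M$ on each of that pair's three paths in $H$. The total charge is $3\bar a$.

An ordinary edge $e$ receives at most

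$$a(e)\le\sigma_e+b(e)+w(e)=\sigma_e+\int\sum_{S:e\in\delta(S)}\nu(S)\,d\tau.$$

Here $\sigma_e=0$ on every $L_C$.

An exit edge of $C$ is charged only by sets $M$ that contain its inner end and separate a pair belonging to $C$. While such an $M$ is active, $C$ is open, because all 1-connected pairs in a quiet set are already joined by $A$. During that time the exit edge is an edge of $H'$ at the hot component containing $M$, where $\nu\ge1$.

Adding both kinds of charge gives

$$3\bar a\le\sum_C\ \sum_{e\in J_C\text{ ordinary}}\sigma_e+\int\sum_S\nu(S)\deg_{H'}S\,d\tau.$$

By Lemma 7 the integrand is at most $2\sum_S\nu(S)+2(1+t)D$. Therefore $3\bar a\le2\bar b+2\bar w+\sum_C\omega_C(J_C)$. Now apply Lemma 6 and (2). ∎

We can now finish the proof of Theorem 1. Since $\bar a-\bar w=c(x)-g_1$, $\bar w\ge0$ and $\bar b\le c(x)/t$, Lemma 8 gives

$$(1-\beta)\bigl[(3-2/t)c(x)-3g_1\bigr]\le2U+4(1+t)O_\beta.\tag{3}$$

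The run does not depend on $\beta$. Integrate (3) over $[t,1)$ against $d\mu=t\beta^{-2}d\beta$. This measure has total mass $1-t$, and $\int(1-\beta)\,d\mu=\Lambda$.

At any moment, a coarse component $S$ with $d=d(S)$ satisfies

$$d\cdot\mu\{\beta:S\text{ is busy}\}\le(d-t)^++\eta(S)(1-d).$$

There are four cases.

- If $d\ge1$, the left side is $d(1-t)\le d-t$.
- If $d<1$ and $S$ is not hot, both sides equal $(d-t)^+$.
- If $S$ is hot and $t\le d<1$, both sides equal $d(1-t)$.
- If $S$ is hot and $d<t$, then $d(1-t)\le1-d$.

Summing over components, integrating over time and using (1), we get $\int O_\beta\,d\mu\le g-U$. Thus

$$\Lambda\bigl[(3-2/t)c(x)-3g_1\bigr]\le2(1-t)U+4(1+t)(g-U)\le4(1+t)g.$$

Since $g_1\le g$, this yields $g\ge\varepsilon c(x)$. Lemma 5 completes the proof. ∎

### Proof of Theorem 3

Each recursive call lowers $\sum_ir_i$, so the running time is polynomial. The multiplicity bounds hold by construction. We prove the cost bound by induction on $\sum_ir_i$. Let LP be the optimum of LP 2.

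**Lemma 9.** *The best network of step 220 has total cost*

$$T_1\le\rho\,\mathrm{LP}+\sum_{i\in Q}\Bigl(\tfrac12\pi_i(1)-(\rho-1)\pi_i(2)\Bigr).$$

*Proof.* Draw $q$ uniformly from $[e^{-1/4},1]$, an interval of length $1/(2\rho)$ inside $[3/4,1]$. Rounding $q$ up to a value tried in step 220 does not change the requirements. The vector $x/q$ meets them within the multiplicity bounds. By (R1), the expected edge cost is at most $\mathbb E[2/q]\,c(x)=\rho\,c(x)$.

The penalty $\pi_i(j)$ is paid only if $q>\lambda_i/j$. This has probability at most $\min\{1,\,2\rho(j-\lambda_i)^+/j\}$. Compare this with $\rho\min\{1,(j-\lambda_i)^+\}$, the coefficient of $\pi_i(j)$ in $\rho\,p_i(\lambda_i)$.

- If $j\ge2$ or $i\notin Q$, the probability is at most the coefficient.
- If $j=2$ and $i\in Q$, the coefficient is $\rho$, so the probability is smaller by at least $\rho-1$.
- If $j=1$ and $i\in Q$, use $\min\{1,2\rho(1-\lambda_i)\}\le\rho(1-\lambda_i)+\frac12$.

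Summing these bounds proves the lemma. ∎

If $Q=\emptyset$ we are done, so assume $Q\ne\emptyset$. Let $y_{S,i}\ge0$ be optimal dual multipliers for the cut constraints. Put $Y_i=\sum_Sy_{S,i}$ and $y(e)=\sum_{S,i:\,e\in\delta(S)}y_{S,i}$. By LP duality, $y_{S,i}>0$ implies $x(\delta(S))=\lambda_i$. Moreover, $(x,\lambda)$ minimizes the separable function

$$\mathcal L(x',\lambda')=\sum_e(c_e-y(e))x_e'+\sum_i\bigl(p_i(\lambda_i')+Y_i\lambda_i'\bigr)$$

over $0\le x'\le m$ and $\lambda'\ge0$, with minimum LP. In particular, $y(e)\le c_e$ whenever $x_e<m_e$, and $Y_i\ge\pi_i(1)$ for $i\in Q$.

Let $h$ be the multiplicity vector of an optimal network, and let $\ell_i$ be the connectivity of pair $i$ in it. For $i\in Q$ put $Y_i^1=\sum_{S:\,h(\delta(S))=1}y_{S,i}$, and define:

| | $\ell_i=0$ | $\ell_i=1$ | $\ell_i\ge2$ |
|---|---|---|---|
| $\Delta_i$ | $0$ | $Y_i-Y_i^1$ | $\pi_i(1)-\pi_i(2)$ |
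| $\Gamma_i$ | $\pi_i(1)$ | $Y_i^1$ | $0$ |

**Lemma 10.** *If $\mathrm{OPT}'$ is the optimum of the instance in step 230, then*

$$\mathrm{LP}\le\mathrm{OPT}-\sum_{i\in Q}\Delta_i,\qquad\mathrm{OPT}'\le\mathrm{OPT}-\sum_{i\in Q}\Gamma_i.$$

*Proof.* We have

$$\mathrm{OPT}=\mathcal L(h,\ell)+\sum_{S,i}y_{S,i}\bigl(h(\delta(S))-\ell_i\bigr).$$

All terms of the last sum are nonnegative. A pair $i\in Q$ with $\ell_i=1$ contributes at least $Y_i-Y_i^1$ to it. If $i\in Q$ and $\ell_i\ge2$, the $i$-th penalty term of $\mathcal L(h,\ell)$ exceeds its value at 1, and hence its minimum, by at least

$$\sum_{j=2}^{\ell_i}(Y_i-\pi_i(j))\ge\pi_i(1)-\pi_i(2).$$

This proves the first inequality.

Let $X$ consist of the edges that are the only edge of $h$ in some cut $\delta(S)$ with $y_{S,i}>0$ and $i\in Q$. Such a cut has $x(\delta(S))<1$, so its edges satisfy $y(e)\le c_e$. Hence $c(X)\ge\sum_{i\in Q}Y_i^1$.

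If a path of $h$ joining pair $j$ uses an edge of $X$, it crosses the corresponding cut exactly once. That cut then separates $j$, so $\ell_j=1$ and $j\in Q$. Deleting $X$ therefore changes the connectivity only of such pairs.

For $i\in Q$ the new penalty at an integer $k$ is $p_i'(k)=p_i(k+1)$. A pair whose connectivity drops from 1 to 0 pays $p_i(1)$, as it did in OPT. A pair in $Q$ with $\ell_i=0$ saves $\pi_i(1)$. No other pair pays more than before. This proves the second inequality. ∎

For $i\in Q$ and every integer $k\ge0$, we have $p_i(k)-p_i'(k)=\pi_i(k+1)\le\pi_i(1)$. By induction, the network of step 230 therefore has total cost

$$T_2\le\rho\,\mathrm{OPT}'+\sum_{i\in Q}\pi_i(1).$$

Together with Lemmas 9 and 10, this gives

$$2T_1+T_2-3\rho\,\mathrm{OPT}\le\sum_{i\in Q}\bigl[2\pi_i(1)-2(\rho-1)\pi_i(2)-2\rho\Delta_i-\rho\Gamma_i\bigr].$$

Each bracket is nonpositive, because $\rho\ge2$.

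- If $\ell_i=0$, it is at most $(2-\rho)\pi_i(1)$.
- If $\ell_i=1$, it is at most $2\pi_i(1)-\rho Y_i\le(2-\rho)\pi_i(1)$.
- If $\ell_i\ge2$, it equals $(2-2\rho)\pi_i(1)+2\pi_i(2)\le(4-2\rho)\pi_i(1)$.

Hence $\min\{T_1,T_2\}\le\rho\,\mathrm{OPT}$. ∎

## CLAIMS

1. For every PCSF instance, method 100 finds a solution within a factor 2.53998 of LP 1. With the lower bound of [6], the integrality gap lies in $[2.25,\ 2.53998]$.

2. For PCSSN with explicitly listed non-increasing marginal penalties and unlimited parallel copies, method 200 is a 2.2605-approximation.

3. For the same penalties and any multiplicity bounds $m_e$, method 200 costs at most 2.2605 times the optimum under those bounds and uses at most $\lceil4m_e/3\rceil$ copies of each edge.
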